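# Solving Laplacian Sparse Linear Equations Exactly over Known Networks: Nearly Tight Round Bounds for Planar and Low-treewidth Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network with $M$ agents, $m$ links, diameter $D$ and treewidth $\tau$ has to solve $Ax=b$, where $A$ is Laplacian sparse and each agent holds one row. Wang et al. proved that a few scalars per link and iteration give convergence at a linear rate when the system is consistent. We remove the consistency assumption and replace convergence by a round bound that does not depend on $A$. Suppose that the agents know the graph, use exact real arithmetic, and send one scalar to each neighbor per synchronous round. Then they can find the minimum-norm least-squares solution exactly, with probability one, in
$$\tilde O\big(D+\min\{\tau(D+\tau),\sqrt{m\tau},\,m^{2/3}\}+\tau^{7/6}\big)$$
rounds. For $\tau\le m^{4/7}$ and $D\ge\log_2m$, this is optimal up to logarithmic factors in the worst case over such graphs. The lower bound covers all algorithms with semialgebraic rules, even if only relative error $1/2$ is requested. For planar networks with $D\ge\log_2 M$, the worst-case number of rounds is $\tilde\Theta(D+\min\{D^2,M^{2/3}\})$.

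*Keywords:* distributed method, linear equations, round complexity, treewidth, planar network

## 1. Introduction

Many computations on a network, including each Newton step of a power flow calculation, lead to a system $Ax=b$ whose $i$-th equation involves only agent $i$ and its neighbors. When a link carries few numbers at a time, a basic measure of cost is the number of communication rounds.

Most distributed solvers are iterative. The method of [2] exchanges estimates of the whole solution, and smaller messages are obtained in [3, 4, 5] from sparsity, compression or scheduling. For Laplacian sparse matrices, Wang et al. [1, Theorems 1 and 2] prove that two or four scalars per link suffice for linear convergence, provided that a solution exists. Their iteration counts depend on $A$ and are unbounded even on a fixed graph.

Exact methods avoid this dependence. The whole system can be collected at one agent in $O(m)$ rounds. The Hankel extrapolation of [6], used for least squares in [7], recovers the limit of a linear iteration from a number of steps proportional to its order. Applied to gradient descent on $\|Ax-b\|^2$, it takes $O(M)$ rounds. These are the best matrix-independent bounds that we know for arbitrary Laplacian sparse systems.

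More is known for special matrices. Generalized diagonally dominant systems on trees take $D$ iterations [8]. Systems in a weighted graph Laplacian can be solved to accuracy $\epsilon$ in $M^{o(1)}(\sqrt M+D)\log(1/\epsilon)$ rounds, and $\tilde\Omega(\sqrt M+D)$ rounds are necessary [9]. This is refined in [10], in particular for known topologies. For shortest paths, separator methods give $\tilde O(\tau^2D+\tau^5)$ rounds [11], and $\tilde O(D^2)$ rounds on planar graphs [12].

This paper treats all Laplacian sparse matrices, including nonsymmetric and singular ones, and all right-hand sides. We assume a known graph and exact real arithmetic. Theorem 2 gives the upper bound in the abstract, and Theorem 3 gives a lower bound for semialgebraic algorithms. In the worst case they agree up to logarithmic factors for planar graphs and for $\tau\le m^{4/7}$, once the diameter is at least logarithmic. On planar networks the linear bound thus drops to $\tilde O(D+M^{2/3})$, and the exponent $2/3$ cannot be reduced.

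The algorithm performs nested dissection [13] along a hierarchy of Räcke's type [14, 15], with dense matrix routines adapted from [16, 17, 18]. The main difficulty is that the variables of a separator may be joined only by long paths. We show that few variables are affected, and that only the matrix entries coupling two of them need to cross the whole network. The lower bound combines the moving-cut simulation of [19] with a dimension argument for real-valued messages. That message model goes back to Abelson [20], and Luo and Tsitsiklis [21] proved a quadratic two-party bound for an entry of an inverse under a restriction on the protocols.

Sections 2 and 3 contain the preliminaries and the problem formulation. Section 4 presents two algorithms, and Section 5 compares them with earlier methods and with the lower bound. Section 6 concludes, and Section 7 proves the lower bound.

## 2. Preliminaries

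This section lists the published facts used below. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $\log m$.

### 2.1. Graph Theory

The network is a simple graph $\mathcal G=(V,E)$ with $M\ge3$ agents, $m$ links, diameter $D$ and treewidth $\tau$. For a vertex set $C$ of a graph $H$, we write $H[C]$ for the induced subgraph and $\partial C$ for the set of edges with exactly one end in $C$. We use the following standard facts [23].

- Treewidth does not increase under taking minors.
- A graph of treewidth $t$ with nonnegative vertex weights has a set of at most $t+1$ vertices whose removal leaves components of at most half the total weight.
- If at most $t$ edges leave each initial segment of some vertex ordering, the treewidth is at most $t$.
- Planar graphs have $m\le3M$ and $\tau=O(\min\{D,\sqrt M\})$.

Graphs excluding a fixed minor have $m=O(M)$ and, by [24], $\tau=O(\sqrt M)$.

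### 2.2. Laplacian Sparse Matrix

**Definition 1** ([1]). A matrix $A\in\mathbb R^{M\times M}$ is *Laplacian sparse* for $\mathcal G$ if $a_{ij}=0$ whenever $i\ne j$ and $ij\notin E$.

We write $A^+$ for the Moore–Penrose inverse. Thus $A^+b$ is the least-squares solution of minimum norm, and it solves $Ax=b$ whenever a solution exists.

### 2.3. Routing

**Fact 1** ([25]). *Suppose that demands between pairs of vertices of an $N$-vertex graph are given, and that the demand across every cut is at most $c$ times the number of cut edges. Then all demands can be routed fractionally with load $O(c\log N)$ on each edge.*

**Fact 2** ([26]). *Suppose that packets have prescribed edge-simple paths of length at most $d$, and that each edge lies on at most $c$ paths. Then there is a schedule of $O(c+d)$ rounds that delivers them with at most one packet per edge per round.*

### 2.4. Semialgebraic Functions

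A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. Arithmetic operations, comparisons, roots and pseudoinverses are examples.

**Fact 3** ([27]). *Sets defined from semialgebraic sets by quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set without interior points lies in the zero set of a nonzero polynomial. A semialgebraic function on an open set is smooth outside such a zero set.*

## 3. Problem Formulation

**Assumption 1.** *The graph $\mathcal G$ is undirected and connected, and it does not change over time.*

**Assumption 2.** *The matrix $A$ is Laplacian sparse for $\mathcal G$, and agent $i$ is given row $i$ of $A$ and the entry $b_i$.*

**Assumption 3.** *Every agent knows $\mathcal G$ and its own place in it.*

In one *round*, every agent may send one real number to each neighbor. After a number of rounds fixed in advance, agent $i$ outputs $\hat x_i$. Messages and outputs are everywhere-defined semialgebraic functions of the agent's data, the messages it has received, and a finite-dimensional random seed independent of $(A,b)$. Only rounds are counted.

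**Remark 1.** Assumption 3 is not made in [1], but it is the known-topology setting of [10]. It suits applications in which many systems are solved on one network. Agents with distinct labels can establish it once in $O(m)$ rounds. This setup is not included in our bounds.

As in [1], we minimize a penalty function in local copies of the unknowns. We also split agents of high degree, using a treewidth-preserving expansion in the spirit of [28, 29].

**Lemma 1.** *There is a connected graph $H$, depending only on $\mathcal G$, with $N\le4m$ vertices, maximum degree at most three, and treewidth at most $2\tau+1$. It consists of disjoint trees $\mathcal T_i$, $i\in V$, and one "link edge" between $\mathcal T_i$ and $\mathcal T_j$ for each $ij\in E$. There are variables $w_e\in\mathbb R^6$ on its edges and nonnegative quadratic functions $\Phi_v$ on its vertices such that:*

1. *for $v\in\mathcal T_i$, the function $\Phi_v$ involves only the edges at $v$ and is known to agent $i$ after one round;*
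2. *at every minimizer of $\Phi=\sum_v\Phi_v$, each edge meeting $\mathcal T_i$ carries $(A^+b)_i$ in a fixed coordinate.*

*Proof.* Take a tree decomposition of $\mathcal G$ of width $\tau$. By attaching leaves and splitting nodes, arrange that its tree has maximum degree at most three and that each link $ij$ has its own leaf, with bag $\{i,j\}$. Let $\mathcal T_i$ be a copy of the smallest subtree containing the leaves of the links at $i$. Join the two copies of the leaf of $ij$ by an edge.

Each node of the decomposition has at most $\tau+1$ copies. Root the tree, and put the copies of each node and of its parent in one bag. This shows that the new graph has treewidth at most $2\tau+1$. Now suppress the vertices that have degree two in their tree $\mathcal T_i$. The resulting minor is $H$. Since $|\mathcal T_i|\le2\deg(i)$, we have $N\le4m$.

Next consider
$$Ax+r=b,\qquad A^Tr=0,\qquad x=A^Ty. \tag{1}$$
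These equations say that $x$ satisfies the normal equations and lies in the range of $A^T$. Hence (1) is consistent, and all its solutions have $x=A^+b$. With $z_i=(x_i,r_i,y_i)$, its three equations with index $i$ have the form
$$K_{ii}z_i-c_i+\sum_{j:\,ij\in E}K_{ij}z_j=0. \tag{2}$$
Agent $i$ knows them once every neighbor $j$ has sent $a_{ji}$.

Let the link edge of $ij$ carry copies of $z_i$ and $z_j$. Let each edge of $\mathcal T_i$ carry a copy of $z_i$ and an oriented flow in $\mathbb R^3$. Choose a root in each $\mathcal T_i$. At $v\in\mathcal T_i$, impose two conditions:

- The copies of $z_i$ on the edges at $v$ agree.
- The net outflow equals the supply of $v$. The supply contains $K_{ij}z_j$ if $v$ is an end of the link edge of $ij$, and $K_{ii}z_i-c_i$ if $v$ is the root. These terms are evaluated at copies on edges at $v$.

The first condition makes all copies of $z_i$ equal. A flow on a tree exists exactly when the supplies sum to zero, which is (2). Let $\Phi_v$ be the sum of the squared residuals at $v$. Then $\min\Phi=0$, and every minimizer gives a solution of (1). □

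Agent $i$ acts for all vertices of $\mathcal T_i$. A path in $H$ is therefore a route in $\mathcal G$, and only its link edges require communication.

## 4. Communication-efficient Algorithms

Both algorithms eliminate variables along a *hierarchy* of vertex sets of $H$, called clusters. The root is $V(H)$, each non-singleton cluster is partitioned into its children, and the leaves are singletons. The clusters of equal depth form a *level*.

The *front* of a non-singleton cluster $C$ is $F_C=\bigcup_P\partial P$, where $P$ ranges over the children of $C$. Each $e\in F_C$ is given a *seat*, which is one of its ends in $C$. An edge belongs to at most two fronts on each level.

The next lemma is a form of Räcke's decomposition [14, 15]. We include a short proof.

**Lemma 2.** *There are a number $\gamma=O(\log^2N)$, $\gamma\ge1$, and a hierarchy of depth at most $\Lambda=\log_2N$ such that, for every non-singleton cluster $C$:*

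1. *$H[C]$ is connected;*
2. *unit flows between the seats of all ordered pairs in $F_C$ can be routed simultaneously in $H[C]$, with at most $\gamma|F_C|$ units meeting any vertex;*
3. *$|F_C|\le k_*:=4\gamma(\tau+1)$.*

*Proof.* For $U\subseteq C$, let $\delta_C(U)$ count the edges from $U$ to $C\setminus U$, and let $o_C(U)$ count those from $U$ to $V(H)\setminus C$. We maintain the property
$$o_C(U)\le4\Lambda\,\delta_C(U)\qquad\text{whenever }|U|\le|C|/2. \tag{3}$$
It holds at the root. Given a non-singleton $C$ satisfying (3), choose a partition into parts of size at most $|C|/2$ that minimizes
$$\Psi=\sum_P|\partial P|\,(\Lambda+\log_2|P|).$$
In this sum, each pair $(v,e)$ such that $e$ is an edge at $v$ leaving the part of $v$ costs between $\Lambda$ and $2\Lambda$.

Splitting a part $P$ into $U$ and $P\setminus U$, where $|U|\le|P|/2$, changes $\Psi$ by at most $-o_P(U)+4\Lambda\delta_P(U)$. By minimality, every part satisfies (3).

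Now take a nonempty $U\subset C$ with $|U|\le|C|/2$, and let $\nu(U)$ count the above pairs with $v\in U$. Make $U$ a new part and remove its vertices from the old parts. Existing pairs outside $U$ do not become more expensive, and at most $\delta_C(U)$ new pairs appear there. So $\Psi$ changes by at most
$$-\Lambda\nu(U)+2\Lambda\big(o_C(U)+2\delta_C(U)\big).$$
Minimality and (3) give $\nu(U)\le12\Lambda\delta_C(U)$.

At most $\nu(U)$ members of $F_C$ are seated in $U$. The demand across this cut is therefore at most $24\Lambda|F_C|\delta_C(U)$. Fact 1 and the degree bound give statement 2.

If $H[C]$ were disconnected, its smallest component $U$ would have $\delta_C(U)=0$. Then $o_C(U)=0$ by (3), contrary to the connectivity of $H$. This gives statement 1.

Finally, remove at most $2\tau+2$ vertices of $H$ so that each remaining component seats at most half of $F_C$. For at least $|F_C|^2/2$ ordered pairs, all of the flow meets a removed vertex. Hence $|F_C|^2/2\le(2\tau+2)\gamma|F_C|$, which is statement 3. □

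We define a function $\Phi_C$ of the variables on $\partial C$ recursively, starting from $\Phi_{\{v\}}=\Phi_v$. For a non-singleton $C$, write the sum of its children's functions as
$$w^TQw-2q^Tw+\text{constant},$$
where $w$ collects the variables on $F_C$. Put $B=\partial C$ and $I=F_C\setminus B$, and let $\Phi_C$ be the minimum over $w_I$.

The sum is nonnegative, so $Q\succeq0$ and $q_I-Q_{IB}w_B$ lies in the range of $Q_{II}$. For any symmetric $W$ with $Q_{II}WQ_{II}=Q_{II}$, a minimizer is therefore
$$w_I=W(q_I-Q_{IB}w_B), \tag{4}$$
and $\Phi_C$ has the coefficients
$$Q_{BB}-Q_{BI}WQ_{IB},\qquad q_B-Q_{BI}Wq_I. \tag{5}$$
Each edge is eliminated in exactly one cluster, the smallest one containing both its ends. Computing (5) from the leaves upward and then (4) from the root downward gives a minimizer of $\Phi$. By Lemma 1, this yields $A^+b$. It remains to organize the communication.

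### 4.1. Algorithm Based on Gathering Each Front

In the first algorithm, one fixed vertex of each cluster evaluates (4) and (5), with $W=Q_{II}^+$. It receives the children's coefficients on the way up and returns their boundary values on the way down.

**Theorem 1.** *Under Assumptions 1–3, a deterministic algorithm gives $(A^+b)_i$ to every agent $i$ in $\tilde O(\tau(D+\tau))$ rounds, for all $A$ and $b$.*

*Proof.* Give link edges length one and all other edges length zero. Then $H$ has diameter $D$.

Let $C$ be a non-singleton cluster other than the root. By following a shortest path to a vertex outside $C$, we see that every vertex of $C$ is within distance $D$, inside $H[C]$, of the inner end of an edge of $\partial C$. A shortest path of $H[C]$ of length at least $(2D+1)|\partial C|$ would contain $|\partial C|+1$ vertices at mutual distances greater than $2D$. This is impossible. Since $H[C]$ is connected, its diameter is $O(k_*D)$.

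The children of a cluster exchange $O(\sum_P|\partial P|^2)=O(k_*^2)$ scalars with it. Route them along shortest paths inside the cluster. The clusters of a level are disjoint, so Fact 2 handles a level in $O(k_*^2+k_*D)$ rounds. There are $O(\log m)$ levels, and $k_*=\tilde O(\tau)$. □

### 4.2. Algorithm Based on Sharing Each Front

When $\tau$ is of order $\sqrt M$, the bound of Theorem 1 is no longer sublinear. The second algorithm shares each elimination among the seats of the front. Put
$$R=R(m,D,\tau)=\min\{\tau(D+\tau),\ \sqrt{m\tau},\ m^{2/3}\}.$$

**Theorem 2.** *Under Assumptions 1–3, there is an algorithm with*
$$\tilde O\big(D+R+\tau^{7/6}\big)$$
*rounds such that, for all $A$ and $b$, with probability one every agent $i$ outputs $(A^+b)_i$. Its communication schedule depends only on $\mathcal G$.*

*Proof.* Fix $h\ge1$. We will divide every front into *remote* edges and *workers*. A worker is a processor run by the agent at its seat. A *phase of load $\lambda$* is a predetermined exchange among the workers of a front in which each sends and receives at most $\lambda$ scalars. We prove three statements.

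S1) The division can be chosen so that each front has either no workers or at least $|F_C|/2$ workers, and so that the set $S$ of edges that are remote in some front has size $\tilde O(m/h)$. All fronts of a level can perform a phase of load $\lambda$ simultaneously in $\tilde O(\lambda+h)$ rounds.

S2) Suppose that $\ell$ workers hold matrices of order $O(\ell)$, with $O(\ell)$ entries per worker in predetermined places. They can multiply two such matrices in $O(1)$ phases of load $O(\ell^{7/6})$. For $Q\succeq0$, they can find a symmetric $W$ with $QWQ=Q$, with probability one, in $O(\log(2\ell))$ such phases.

S3) A level of the elimination, upward or downward, takes
$$\tilde O\big(D+h+\tau^{7/6}+|S|\min\{|S|,\tau\}\big)$$
rounds, and so do the initial and final transfers.

For $h=\min\{\sqrt{m\tau},m^{2/3}\}$ we have $(m/h)\min\{m/h,\tau\}\le h$. By S1) and S3), the total is then $\tilde O(D+h+\tau^{7/6})$. Taking the better of this algorithm and that of Theorem 1 proves the theorem.

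**Proof of S1).** For $e\in F_C$, choose a uniformly random member of $F_C$, and then a random path from the unit flow of Lemma 2 that joins $e$ to this member. Call the path $\pi_e$, and let $|\pi_e|$ be its number of vertices. Then
$$\sum_{e\in F_C}\Pr(v\in\pi_e)\le\gamma\quad(v\in C),\qquad \sum_{e\in F_C}\mathbb E|\pi_e|\le\gamma|C|. \tag{6}$$
Call $e$ remote if $\mathbb E|\pi_e|>h$. If this applies to more than half of $F_C$, call the whole front remote. By (6), the front has at most $2\gamma|C|/h$ remote edges. Summing over all clusters gives $|S|\le2\gamma N\Lambda/h$.

We route through random intermediate points, as in [30]. For a packet from worker $e$ to worker $e'$, draw $\pi_e$ and $\pi_{e'}$ with the same random endpoint and join them. Condition on $|\pi_e|+|\pi_{e'}|\le4h$, which has probability at least $1/2$ by Markov's inequality, and erase loops. The resulting path meets $v$ with probability at most
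$$2\Pr(v\in\pi_e)+2\Pr(v\in\pi_{e'}).$$
By (6), the expected number of packets meeting $v$ is at most $4\lambda\gamma$.

Draw these paths independently for different packets. By the Chernoff and union bounds, some outcome has $O(\lambda\gamma+\log N)$ paths at every vertex. Fix such an outcome in advance. Since the clusters of a level are disjoint, Fact 2 completes the proof of S1).

**Proof of S2).** The multiplication scheme is that of [16]. By [31], $d\times d$ matrices have a bilinear multiplication algorithm with $O(d^{12/5})$ products. Choose $d=\Theta(\ell^{5/12})$ so that there are at most $\ell$ products. After padding, view each factor as a $d\times d$ array of blocks of order $O(\ell^{7/12})$. Distribute the positions within a block evenly, so that each worker has $O(\ell^{1/6})$ of them.

In the first phase, each worker collects the $2d^2$ entries at each of its positions. It forms, at those positions, the linear combinations required by the bilinear algorithm. In the second phase, the two factors of the $j$-th block product are assembled at worker $j$, which multiplies them. Two phases in the reverse direction combine the products and put the result in place. Every load is $O(\ell^{7/6})$.

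To find $W$, we adapt the Krylov–Hankel method of [17, 18]. Let $Q$ have order $s$ and rank $r$. Draw an $s\times s$ matrix $\Omega$ and a vector $u$ with independent standard Gaussian entries, and compute
$$G=\Omega^TQ\Omega,\qquad J=(Gu\ \ G^2u\ \cdots\ G^su),\qquad Z=J^TGJ,\qquad W=\Omega JZ^+J^T\Omega^T.$$
If $r=0$, then $W=0$ is correct. Suppose that $r\ge1$.

The characteristic polynomial of $G$ is $t^{s-r}\chi_\Omega(t)$, where $\chi_\Omega$ is monic with coefficients polynomial in $\Omega$. Some $\Omega$ gives $G=\operatorname{diag}(1,\dots,r,0,\dots,0)$, so the discriminant of $\chi_\Omega$ is a nonzero polynomial in $\Omega$. With probability one, therefore, $\Omega$ is invertible, the $r$ nonzero eigenvalues of $G$ are distinct, and $u$ has a nonzero component along each of their eigenvectors. By the Vandermonde determinant, $J$ and $G$ then have the same range.

It follows that $G^{1/2}JZ^+J^TG^{1/2}$, the orthogonal projector onto the range of $G^{1/2}J$, projects onto the range of $G$. Thus $GJZ^+J^TG=G$. Cancelling $\Omega^T$ on the left and $\Omega$ on the right gives $QWQ=Q$.

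Repeated squaring of $G$, with the number of columns doubled at each step, produces $J$ in $O(\log(2s))$ multiplications. The entries $Z_{ij}=u^TG^{i+j+1}u$ depend only on $i+j$, so $Z$ is described by $2s-1$ numbers. Spread these numbers evenly and then send each to all workers. This takes two phases of load $O(\ell)$. Each worker computes $Z^+$ locally and keeps its share. A constant number of further multiplications gives $W$.

**Proof of S3).** Fix a leader agent. For every edge $e$ of $H$, call the agent at one fixed end of $e$ its *keeper*. Define the *home* of an ordered pair of edges $(e,e')$ to be

- the keeper of $e$, if $e\notin S$;
- the keeper of $e'$, if $e\in S$ and $e'\notin S$;
- the leader, if $e,e'\in S$.

Between levels, a quadratic coefficient indexed by $(e,e')$ is stored at its home. A linear coefficient or a value of $w_e$ is stored at the home of $(e,e)$. Homes do not depend on the cluster, so the children's contributions to $Q$ and $q$ are added without communication.

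If $C$ has no workers, then $F_C\subseteq S$. The leader holds all of its data and evaluates (5) alone, with $W=Q_{II}^+$.

Otherwise, every $e\in F_C\setminus S$ is a worker. Its keeper holds $O(|F_C|)$ scalars on behalf of $e$ and passes them to the seat of $e$. This uses at most the edge $e$ itself, so all these transfers on a level take $O(k_*)$ rounds. The leader distributes the remaining $O(|F_C\cap S|^2)$ scalars evenly among the workers. Its total traffic on the level is of order at most
$$\sum_C|F_C\cap S|^2\le2|S|\min\{|S|,k_*\}.$$
Along shortest paths of $\mathcal G$, this takes $O(D+|S|\min\{|S|,k_*\})$ rounds by Fact 2.

There are at least $|F_C|/2$ workers, and each now holds $O(|F_C|)$ scalars. By S1) and S2), they evaluate (5) in $\tilde O(h+k_*^{7/6})$ rounds. The results return to their homes by the reverse transfers.

The matrices are kept for the downward pass. There, the same transfers deliver $w_B$, the workers or the leader evaluate (4), and $w_I$ is sent to its homes.

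At the start, the coefficients of each $\Phi_v$ go to their homes. At the end, each agent $i$ obtains $w_e$ for one edge $e$ meeting $\mathcal T_i$. Both transfers need $O(1)$ scalars over each link, together with $O(|S|)$ scalars to or from the leader. This proves S3). Only finitely many calls to S2) are made, so all of them succeed with probability one. □

**Remark 2.** Ordinary matrix multiplication replaces $\tau^{7/6}$ by $\tau^{4/3}$. This still gives $\tilde O(D+M^{2/3})$ rounds on planar graphs and on graphs excluding any fixed minor.

## 5. Algorithm Comparison

Table 1 lists the round bounds. An iteration of either method in [1] takes a constant number of rounds. Only the last row uses Assumption 3.

**Table 1: Number of communication rounds**

| Method | Systems | Output | Rounds |
|---|---|---|---|
| Iterations of [1] | consistent | limit | depends on $A$ and the accuracy |
| Collection at one agent | all | exact | $O(m)$ |
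| Extrapolation as in [6, 7] | all | exact | $O(M)$ |
| Solver of [9] | graph Laplacians | accuracy $\epsilon$ | $M^{o(1)}(\sqrt M+D)\log(1/\epsilon)$ |
| Theorem 2 | all | exact, with probability one | $\tilde O(D+R+\tau^{7/6})$ |

The term $D+R$ is necessary, up to a logarithm, even for a much weaker task. Say that an algorithm *halves the error* on $\mathcal G$ if, for every nonsingular Laplacian sparse $A$ and every $b$,
$$\Pr\Big(\|\hat x-A^{-1}b\|_2\le\tfrac12\|A^{-1}b\|_2\Big)\ge\tfrac23 .$$

**Theorem 3.** *Let $m\ge2$, $\tau\ge1$ and $\log_2m\le D\le m$ be integers. The following statements hold in the model of Section 3, with absolute implied constants.*

1. *There is a connected graph with $O(m)$ links, diameter $O(D)$ and treewidth $O(\tau)$ on which halving the error takes $\Omega(D+R/\log m)$ rounds.*
2. *There is a connected planar graph with maximum degree at most four, $O(m)$ links and diameter $O(D)$ on which it takes $\Omega(D+\min\{D^2,m^{2/3}\}/\log m)$ rounds.*

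The proof is given in Section 7.

**Corollary 1.** *In this model and parameter range, computing $A^+b$ exactly with probability one and halving the error have the same worst-case round complexity, up to logarithmic factors, in the following cases.*

1. *Over graphs with $O(m)$ links, diameter $O(D)$ and treewidth $O(\tau)$, where $\tau\le m^{4/7}$, it is $\tilde\Theta(D+R)$.*
2. *Over planar graphs with $O(m)$ links and diameter $O(D)$, it is $\tilde\Theta(D+\min\{D^2,m^{2/3}\})$.*

*Proof.* If $\tau\le m^{4/7}$, then $\tau^{7/6}$ is at most each of the three terms defining $R$. Planar graphs have $\tau=O(\min\{D,\sqrt m\})$, so $R+\tau^{7/6}=O(\min\{D^2,m^{2/3}\})$. Now apply Theorems 2 and 3. □

**Remark 3.** The gain is in rounds. Our agents use more memory and local computation than those of [1], and we do not bound the cost of constructing the hierarchy and the schedule. The lower bound concerns guarantees that are uniform in $A$, and its hard matrices are nearly singular. On well-conditioned systems, iterative methods can be faster.

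## 6. Conclusions

On a known network with exact real arithmetic, one scalar per neighbor and round suffices to solve every Laplacian sparse least-squares problem exactly, with probability one, in $\tilde O(D+R+\tau^{7/6})$ rounds. In the ranges of Corollary 1, this is nearly optimal in the worst case among semialgebraic algorithms.

For graphs of very large treewidth, such as bounded-degree expanders, our bound does not improve on $O(M)$. Whether sublinear bounds hold there remains open. We also leave open versions of Theorem 2 for unknown topologies and for finite precision.

## 7. Proof of Theorem 3

We first prove a two-party bound and then embed the two-party problem in a network.

Let $k\ge4$ be even and $p\ge1$. Let $\mathcal U$ be the open set of $p$-tuples of invertible $k\times k$ matrices of spectral norm less than one. Alice holds $X\in\mathcal U$, Bob holds $Y\in\mathcal U$, and both know $\theta\in\mathbb R$. With $e_1$ the first unit vector, define
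$$\xi_i=(I-Y_iX_i)^{-1}e_1,\qquad\eta_i=X_i\xi_i,\qquad f(X,Y)=\sum_{i=1}^pe_1^T\xi_i,$$
and let $\Sigma$ be the hypersurface $\theta=f(X,Y)$. The vectors $\xi_i$ and $\eta_i$ are nonzero. Differentiation gives
$$d\xi_i=(I-Y_iX_i)^{-1}dY_i\,\eta_i\ \ (X\text{ fixed}),\qquad d\eta_i=(I-X_iY_i)^{-1}dX_i\,\xi_i\ \ (Y\text{ fixed}), \tag{7}$$
$$\nabla_{X_i}f=\big(Y_i^T(I-Y_iX_i)^{-T}e_1\big)\,\xi_i^T\ne0. \tag{8}$$

A *protocol* is a sequence of real messages $\mu_1,\mu_2,\dots$ with a fixed order of speakers. The message $\mu_t$ is given by a rule $g_t$, which is a function of the speaker's input, $\theta$, and the other party's earlier messages.

**Lemma 3.** *Suppose that a protocol has $c$ messages and semialgebraic rules. Suppose also that its last message is unbounded near every point of a nonempty relatively open set $\Sigma_0\subseteq\Sigma$. Then, near some point of $\Sigma$, there is a protocol with smooth rules and at most $2c$ messages such that, on $\Sigma$, every line $\mathbb R\xi_i$ is determined by $X$, $\theta$ and the messages.*

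*Proof.* We first construct a smooth protocol with at most $c$ messages whose last message $F$ vanishes on $\Sigma$ and has $dF\ne0$ near some point of $\Sigma$.

Examine the given messages in order. We maintain a ball $\mathcal O$ with $\emptyset\ne\mathcal O\cap\Sigma\subseteq\Sigma_0$, and lists $\alpha$ and $\beta$ of retained messages of Alice and Bob. On $\mathcal O$ they satisfy three conditions:

(a) The retained messages form a protocol with smooth semialgebraic rules.

(b) The partial gradients in $X$ of Alice's retained rules are linearly independent, and so are the partial gradients in $Y$ of Bob's.

(c) Every message examined so far is a smooth semialgebraic function of $(\theta,\alpha,\beta)$.

Suppose that Alice speaks next; the other case is symmetric. For fixed $X$ and $\theta$, the differential of each retained message of Bob is the partial gradient of its rule plus a combination of the differentials of his earlier retained messages. By (b), the map $\pi=(X,\theta,\beta)$ is therefore a submersion.

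By (a) and (c), we have $\alpha=a\circ\pi$, and the next message is $g\circ\pi$. Here $a$ and $g$ are semialgebraic on the open set $\pi(\mathcal O)$, and $a$ is smooth. By Fact 3, there is a nonzero polynomial outside whose zero set $g$ is smooth and $\partial_X(a,g)$ has locally constant rank.

Suppose that this polynomial vanishes on $\pi(\mathcal O\cap\Sigma)$. Let $\psi$ be a nonzero polynomial of least degree vanishing there. By minimality, $\nabla\psi\ne0$ at some point of that set. Alice sends $F=\psi\circ\pi$. Since $\pi$ is a submersion, $F$ has the required properties, and we stop.

Otherwise, shrink $\mathcal O$ around a point of $\Sigma$ at whose image the polynomial is nonzero. If $\nabla_Xg$ is independent of the rows of $\partial_Xa$, retain the message. If not, the dependence holds throughout a neighborhood. By the rank theorem, $g$ is then locally a smooth semialgebraic function of $(\theta,a,\beta)$, and we discard the message. In both cases (a)–(c) persist.

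The procedure must stop with some $F$. Otherwise (c) would make the last message bounded near a point of $\Sigma_0$.

We now apply reverse differentiation, as in [22]. Write the smooth protocol as $\mu_1,\dots,\mu_r=F$, where $r\le c$, and put
$$\lambda_r=1,\qquad\lambda_t=\sum_{s>t}\lambda_s\frac{\partial g_s}{\partial\mu_t}\quad(t=r-1,\dots,1).$$
Only the rules of the receiver of $\mu_t$ depend on $\mu_t$. That party can therefore compute and send $\lambda_t$, in the indicated order. This gives a smooth protocol with at most $2c$ messages. By the chain rule, Alice then knows
$$\nabla_XF=\sum_{t\text{ spoken by Alice}}\lambda_t\nabla_Xg_t.$$
On $\Sigma$, the differential $dF$ is a nonzero multiple of $d(\theta-f)$. By (8), the row space of $\nabla_{X_i}F$ is the line $\mathbb R\xi_i$. □

**Lemma 4.** *Under the hypotheses of Lemma 3, $c\ge pk^2/16$.*

*Proof.* Take the smooth protocol from Lemma 3, with $L\le2c$ messages. We work on $\Sigma$, using $(X,Y)$ as coordinates.

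Let $\mathcal A_t\subseteq(\mathbb R^{k\times k})^p$ be the span of the partial gradients $\nabla_Xg_s$ of Alice's rules with $s\le t$. These are taken with $\theta$ and the received messages held fixed. Define $\mathcal B_t$ in the same way for Bob. Let $\mathcal A_t^i$ and $\mathcal B_t^i$ be the subspaces of elements supported in the $i$-th factor, and put
$$a_t^i=\dim\{u:u\xi_i^T\in\mathcal A_t^i\},\qquad b_t^i=\dim\{u:u\eta_i^T\in\mathcal B_t^i\}.$$
Both numbers start at zero and increase by at most one per message.

These numbers can be expressed through ranks of continuous matrix functions, so they are locally constant on a dense open set. Restrict to a nonempty open set on which they are all constant and on which all the maps
$$\Pi_t=(X,f,\mu_1,\dots,\mu_t),\qquad\Pi_t'=(Y,f,\mu_1,\dots,\mu_t)$$
have constant rank.

A level set of $\Pi_t$ is a manifold on which $\mathcal A_t$ is constant. By induction on the messages, its tangent space is given by
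$$dX=0,\qquad dY\perp\mathcal B_t,\qquad dY\perp\nabla_Yf.$$
On $\mathcal B_t^\perp$, the map $dY\mapsto dY_i\eta_i$ has rank $k-b_t^i$. Indeed, $u$ is orthogonal to its image exactly when $u\eta_i^T\in\mathcal B_t^i$. The condition $dY\perp\nabla_Yf$ lowers this rank by at most one. By (7), $\xi_i$ therefore takes at least $k-b_t^i-1$ linearly independent values on the level set.

For each such value $\xi$, the fixed space $\mathcal A_t^i$ contains an $a_t^i$-dimensional space of matrices $u\xi^T$. The sum of these spaces is direct. This argument, and the symmetric one for $\Pi_t'$ and $\eta_i$, give
$$\dim\mathcal A_t^i\ge a_t^i(k-b_t^i-1),\qquad\dim\mathcal B_t^i\ge b_t^i(k-a_t^i-1). \tag{9}$$

On a level set of $\Pi_L$, the vector $\xi_i$ stays in one line. Hence $b_L^i\ge k-2\ge k/2$. For each $i$ there is thus a time $t$ with $\max\{a_t^i,b_t^i\}=k/2$. At that time, one of the dimensions in (9) is at least $\frac k2(\frac k2-1)\ge k^2/8$. The spaces only grow with $t$, so
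$$\frac{pk^2}8\le\sum_i\big(\dim\mathcal A_L^i+\dim\mathcal B_L^i\big)\le\dim\mathcal A_L+\dim\mathcal B_L\le L\le2c. \qquad\square$$

*Proof of Theorem 3.* **The graph.** Let $k\ge8$ be even, let $p,d\ge1$ be integers, and put $n=pk^2$. Take $p$ cylindrical grids with vertices $(i,j,l)$, where $1\le i\le p$, $j\in\mathbb Z_{4n}$ and $1\le l\le k$. Grid edges change $j$ or $l$ by one. We call $j$ the *position*.

Add a *hub* at each position $0,d,2d,\dots$ below $4n$. Connect the hubs by a balanced binary search tree ordered by position. In the *full* version, each hub is joined to all grid vertices at its position. In the *thin* version, $p=1$ and the hub at position $j$ is joined only to $(1,j,1)$.

Each gap between consecutive positions is spanned by at most one tree edge of each depth. Hence $O(\log n)$ tree edges leave any arc of positions. Drawn as chords, the tree edges do not cross, so the thin version is planar. Its maximum degree is four.

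Both versions have $O(pkn)$ links. The diameter is $O(d+\log n)$ in the full version and $O(k+d+\log n)$ in the thin version. The treewidth is
$$O\big(\min\{k+n/d,\ pk+\log n\}\big). \tag{10}$$
For the first bound, add all hubs to every bag of a decomposition of the cylinders. For the second, order the vertices by position.

**The system.** Let $s_{i,j}\in\mathbb R^k$ collect the unknowns of cylinder $i$ at position $j$, and let $z$ be the unknown of the hub at position $0$. Every other hub has the equation that its unknown is zero. The remaining equations are
$$\Gamma_{i,j}s_{i,j}=s_{i,j-1}\ \ (j\ne0),\qquad s_{i,0}=s_{i,-1}+ze_1,\qquad\theta z-\sum_ie_1^Ts_{i,0}=1. \tag{11}$$
The matrices $\Gamma_{i,j}$ will be invertible and tridiagonal, so the system is Laplacian sparse.

By the singular value decomposition and Givens elimination, an invertible $k\times k$ matrix is a product of $k(k-1)$ rotations in adjacent coordinate planes and one invertible diagonal matrix. There are at most $n$ factors, and each has a tridiagonal inverse. By Fact 3, we can therefore choose the $\Gamma_{i,j}$ semialgebraically, from $X_i$ for $1\le j\le n$ and from $Y_i$ for $2n<j\le3n$, so that
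$$\Gamma_{i,n}^{-1}\cdots\Gamma_{i,1}^{-1}=X_i,\qquad\Gamma_{i,3n}^{-1}\cdots\Gamma_{i,2n+1}^{-1}=Y_i.$$
All other $\Gamma_{i,j}$ are identities. Then (11) gives $s_{i,0}=z\xi_i$ and $(\theta-f)z=1$. Off $\Sigma$, the system is nonsingular and $z=1/(\theta-f)$.

**Fixing the seed.** Suppose that a $T$-round algorithm halves the error. Draw $(X,Y)$ uniformly from $\mathcal U^2$. For each integer $\nu\ge1$, the output at $\theta=f+1/\nu$ satisfies $\|\hat x\|\ge\nu/2$ with probability at least $2/3$. By Fatou's lemma, with probability at least $2/3$ this holds for infinitely many $\nu$.

By Fubini's theorem, there is a seed for which $\|\hat x\|$ is unbounded as $\theta\downarrow f(X,Y)$ on a set of pairs $(X,Y)$ of positive measure. That set is semialgebraic, so it has an interior point by Fact 3. Fix this seed.

**The simulation.** Suppose that $T\le n/2$. Let $\mathcal I_t$ be the arc of positions at cyclic distance greater than $t$ from $[2n+1,3n]$. Define $\mathcal J_t$ in the same way from $[1,n]$. For $t\le T$, these two arcs cover all positions.

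Initially, Alice knows the data of all agents in $\mathcal I_0$, and Bob knows those in $\mathcal J_0$. Suppose that they know the histories through round $t$ of the agents in $\mathcal I_t$ and $\mathcal J_t$, respectively. A message entering $\mathcal I_{t+1}$ from outside $\mathcal I_t$ must use one of $O(\log n)$ tree edges. Its sender lies in $\mathcal J_t$, so Bob can supply it. The same holds with the parties exchanged. Each round is thus simulated with $O(\log n)$ messages.

At the end, Bob sends the sum of the squared outputs outside $\mathcal I_T$, and Alice sends $\|\hat x\|^2$. This protocol satisfies the hypotheses of Lemma 3. Lemma 4 gives $O(T\log n)+2\ge n/16$. Since $n\ge64$,
$$T=\Omega(n/\log n). \tag{12}$$
This also holds when $T>n/2$.

**The parameters.** For statement 1, put $\kappa=\min\{\tau,m^{1/3}\}$. Then $\kappa^2\le R$ and $R^2\le m\kappa$. Use the full version with
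$$k=8\lceil\kappa\rceil,\qquad p=\lceil R/\kappa^2\rceil,\qquad d=D.$$
We get $n=\Theta(R)$, diameter $O(D)$, and $O(R^2/\kappa)=O(m)$ links. If $D\ge\tau$, then $n/d=O(\tau)$. If $D<\tau$, then $R\le2\kappa^2$, so $p\le2$, and also $\log n=O(\tau)$. In both cases (10) is $O(\tau)$. By (12), $T=\Omega(R/\log m)$.

For statement 2, use the thin version with $d=1$ and $k=8\lceil\min\{D,m^{1/3}\}\rceil$. It has $O(k^3)=O(m)$ links and diameter $O(D)$. By (12), $T=\Omega(\min\{D^2,m^{2/3}\}/\log m)$.

Finally, consider a path with $D+1$ links and the equations $x_0=\pm1$ and $x_j=3x_{j-1}$. The last entry of the solution has absolute value greater than half the norm, so halving the error determines its sign. Within $D$ rounds, the last agent's output has the same distribution for both signs. Hence more than $D$ rounds are needed. In each statement, we take this path or the graph above, whichever gives the larger bound. □
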